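\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Anti-Jamming Games with Noisy Jamming Detection\\ in Multi-Band Wireless Ad Hoc Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An anti-jamming game is studied in which $n$ cooperating users hop over $M$ channels, a jammer scans $m$ channels per slot, and the users learn about attacks only through a noisy test. The jammer can therefore hide its attacks among the false alarms. We assume that the users occupy distinct channels and share a secret key, that test outcomes and stay-or-hop decisions are public, and that the test has finitely many outcomes, each possible without jamming. For a fixed test and a fixed normalized hopping cost $c$, we determine the long-run average value of the game over all history-dependent strategies. As $m/M\to0$, uniformly in $1\le n\le M$, the loss per user and slot is
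\[
(1+o(1))\min_{b>0}\left\{\frac{c\sigma^2}{b^2}+\frac{2mb}{3M+2nb}\right\},
\]
where $1/\sigma^2$ is the chi-square divergence of the test. Asymptotically optimal strategies are given for both sides. For a single user, the loss is of order $(m/M)^{2/3}$, whereas it is $O(m/M)$ with an error-free test. When $n\gg m^{1/3}M^{2/3}$, no policy does better, to first order, than never hopping. The order of the loss is the same for a jammer that overhears no feedback.
\end{abstract}

\section{Introduction}\label{sec1}
Frequency hopping protects a wireless link from a jammer that can examine only part of the band, but every hop has a cost. A user may hop on a timer or after noticing an attack \cite{Navda,Khattab}. Since the best choice depends on the jammer, the problem has been formulated as a game and analyzed through Markov decision processes, mostly for one user \cite{Wu,Hanawal}. Im and Lee \cite{Im} treated networks of many users. Their arms race ends with a sweep jammer and a $K$-staying policy, under which a user hops when it is jammed, is blocked, or has stayed too long.

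In \cite{Im}, a user knows reliably whether it has been jammed, and the jammer attacks whenever it detects a user. In practice, a lost packet may also be due to fading or interference, and the causes are hard to tell apart \cite{Xu}. A jammer that has found a user then has a reason to hold back: if it attacks rarely, the user may stay and can be attacked again. The jammer must decide how fast to exploit each user it has found, and how to divide its scans between these attacks and the search for other users. The users must decide how much evidence justifies a hop.

Concealment in noise has been studied separately from search. The square-root law of covert communication \cite{Bash} has a sequential counterpart \cite{Huang}. The closest work is that of Ramtin, Nain, and Towsley \cite{Ramtin1,Ramtin2} on a covert adversary facing Page's cumulative sum (CUSUM) test \cite{Page}. For one stream and a constant drift known to the detector, they show that the largest damage grows as the square root of the mean time to false alarm \cite{Ramtin1}. CUSUM thresholds have been used to limit stealthy attacks on control systems \cite{Urbina}, and games of resetting a covertly compromised resource without any detector are studied in \cite{Laszka}. A similar balance between noise and switching cost gives the exponent $2/3$ in adversarial bandits \cite{Dekel}. To our knowledge, the value of a game that combines search, concealment, and a scanning budget shared among many users has not been determined.

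In this paper, we determine that value asymptotically for the model of Section~\ref{sec2}, in which the users cooperate, collisions are avoided, and feedback is public. The test and the costs are fixed while $m/M\to0$. The contributions are as follows.
\begin{itemize}
\item We give the value up to a factor $1+o(1)$ for every $m\ge1$ and every $n\le M$ (Theorem~\ref{thm3}). The loss per user is asymptotic to $(3c\sigma^2)^{1/3}(m/M)^{2/3}$ when $n\ll m^{1/3}M^{2/3}$ and to $m/n$ when $n\gg m^{1/3}M^{2/3}$. A cubic equation describes the whole crossover.
\item When $n=O(m^{1/3}M^{2/3})$, a CUSUM policy with a threshold that grows with $n$ is asymptotically optimal (Theorems~\ref{thm1} and~\ref{thm2}). Each user needs only its own test outcomes and the key, so pooling observations brings no first-order gain. The matching jammer never scans more than $m$ channels in a slot.
\item A jammer that overhears no feedback still forces a loss of the same order (Theorem~\ref{thm4}).
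\end{itemize}

Our jammer adjusts its attacks to its opponent's belief, as do the informed players in \cite{Kyle,Anderson}, and the belief follows a recursion of Shiryaev's type \cite{Shiryaev}. The main difficulty is the scanning budget. The users can synchronize in order to overload it, and it makes their states dependent. We handle the first issue by an inequality valid for every configuration of beliefs. We handle the second by a comparison with a product law, in the spirit of the relative entropy method \cite{Yau}.

Section~\ref{sec2} states the problem and Section~\ref{sec3} introduces the formula for the value. Sections~\ref{sec4} and~\ref{sec5} treat the users and the jammer, respectively. Section~\ref{sec6} considers a jammer without feedback, and Section~\ref{sec7} concludes.

\section{Problem Statement}\label{sec2}
\subsection{User model}
There are $M$ channels and $n\le M$ sender-receiver pairs, also called users. In each slot, the pairs occupy distinct channels. This ideal collision avoidance replaces the protocols of \cite{Im}, and our policy achieves it without any exchange of messages. Slot $t$ has three phases.
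\begin{itemize}
\item Communication phase: Let $J_{i,t}\in\{0,1\}$ indicate that pair $i$ is jammed. Its mean reward is $R>0$ if $J_{i,t}=0$ and $-L\le0$ otherwise.
\item Jamming detection phase: Pair $i$ obtains an outcome $Y_{i,t}$ with law $P_{J_{i,t}}$ on a finite alphabet. The outcomes are independent given the past and the attacks. We assume that $P_0$ has full support and $P_1\ne P_0$. The pairs observe nothing else about the jammer.
\item Action phase: Pair $i$ stays ($H_{i,t}=0$) or hops ($H_{i,t}=1$) at cost $C>0$. A hop may lead to any channel, including the current one, provided that the pairs remain on distinct channels.
\end{itemize}
A frequency hopping policy chooses all actions and channels as functions of all past outcomes and of a random key of unlimited length, which is hidden from the jammer.

The quality of the test enters through $\sigma^2$, defined by
\[
\frac1{\sigma^2}=\chi^2(P_1\|P_0)=\sum_y\frac{(P_1(y)-P_0(y))^2}{P_0(y)} .
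\]
A binary test with false alarm probability $P_F$ and detection probability $P_D$ has $\sigma^2=P_F(1-P_F)/(P_D-P_F)^2$. Acknowledgements on a link that loses packets independently are the case $P_D=1$, with $P_F$ the natural loss rate.

\subsection{Jammer model}
In each slot, the jammer scans at most $m<M$ channels and learns which pair, if any, is in each of them. It may jam any subset of these pairs. Thus every attack uses a scan, as in \cite{Im}, but a detection need not be followed by an attack. Except in Section~\ref{sec6}, the outcomes $Y_{i,t}$ and decisions $H_{i,t}$ are fed back to the senders publicly, so the jammer knows them at the end of slot $t$. The destination of a hop is secret. A jamming strategy is any randomized rule based on this information.

\subsection{Value of the game}
Let $c=C/(R+L)$. The mean reward of a pair is $R-(R+L)(J_{i,t}+cH_{i,t})$. Hence the pairs minimize, and the jammer maximizes, the loss
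\[
U_T=\frac1{nT}\,E\sum_{t=1}^T\sum_{i=1}^n(J_{i,t}+cH_{i,t}).
\]
The lower and upper values are
\[
v^-=\sup_{\text{jammer}}\ \inf_{\text{users}}\ \liminf_{T\to\infty}U_T
\ \le\
v^+=\inf_{\text{users}}\ \sup_{\text{jammer}}\ \limsup_{T\to\infty}U_T .
\]
We write $p=m/M$ for the scanned fraction and $\rho=n/M$ for the load. Throughout, $P_0$, $P_1$, and $c$ are fixed.

\section{Formulation of the Value}\label{sec3}
Define the score $\xi(y)=\sigma^2(P_1(y)/P_0(y)-1)$ and let $B=\max_y|\xi(y)|$. With $E_0$ and $E_1$ denoting expectation under $P_0$ and $P_1$,
\begin{equation}\label{score}
E_0\xi=0,\qquad E_1\xi=1,\qquad E_0\xi^2=\sigma^2,\qquad \xi\ge-\sigma^2 .
\end{equation}
A sum of scores is therefore an unbiased count of attacks. The candidate value is
\begin{equation}\label{value}
v^*=\min_{b>0}\left\{\frac{c\sigma^2}{b^2}+\frac{2pb}{3+2\rho b}\right\}.
\end{equation}

The following heuristic, which is not used in the proofs, explains \eqref{value}. Suppose that a pair hops when its count rises $b$ above its running minimum. False alarms then occur at rate $\sigma^2/b^2$. At a typical time the count is $b/3$ above its minimum, so each detection allows $2b/3$ attacks. A detection takes $1/\rho$ scans and the attacks take $2b/3$ more. The jammer thus spends a fraction $2\rho b/(3+2\rho b)$ of its $m$ scans on attacks, which gives the second term.

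\begin{proposition}\label{pro1}
The minimizer $b$ in \eqref{value} is unique. With $z=2\rho b/3$, it satisfies
\begin{equation}\label{cubic}
pb^3=3c\sigma^2(1+z)^2,\qquad\text{i.e.,}\qquad \frac{z^3}{(1+z)^2}=\frac{8c\sigma^2\rho^3}{9p},
\end{equation}
and
\begin{equation}\label{forms}
v^*=\frac{pb\,(1+2z/3)}{(1+z)^2}=\frac mn\left(1-\frac{2+z}{2(1+z)^2}\right).
\end{equation}
\end{proposition}
\begin{proof}
The derivative of the expression in \eqref{value} is $-2c\sigma^2/b^3+2p/(3(1+z)^2)$. Since $b^3/(1+z)^2$ increases from $0$ to $\infty$, the derivative changes sign once, at \eqref{cubic}. Substitution gives \eqref{forms}.
\end{proof}

From now on, $b$ and $z$ denote these optimal values. In Section~\ref{sec4} and in Section~\ref{sec5} up to Theorem~\ref{thm2}, we fix $A>0$ and $\delta\in(0,1)$ and assume
\begin{equation}\label{load}
\rho\le Ap^{1/3}.
\end{equation}
Then $z=O(1)$, $b=\Theta(p^{-1/3})$, and $v^*=\Theta(p^{2/3})$, with constants independent of $\delta$. Time is divided into epochs of $N=\lceil p^{-2/3}/\delta\rceil$ slots. In those parts, asymptotic notation refers to $p\to0$. It is uniform in $m$, $n$, $M$, the strategies, and the histories, and it may depend on $P_0,P_1,c,A,\delta$.

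We use the following standard facts on relative entropy \cite{PW}: the chain rule, data processing, $\KL\le\chi^2$, Pinsker's bound $\sqrt{\KL/2}$ on total variation, and
\begin{equation}\label{DV}
E_{\PP}f\le \KL(\PP\|\QQ)+\log E_{\QQ}e^f,\qquad
\PP(\mathcal E)\le\frac{\KL(\PP\|\QQ)+\log2}{\log(1/\QQ(\mathcal E))}
\end{equation}
for bounded $f$ and events $\mathcal E$.

\section{Frequency hopping policy in multi-user environment}\label{sec4}
Each pair keeps a statistic $S\in[0,b)$. After an outcome $Y$, it computes
\[
S'=\max\{0,S+\xi(Y)\}.
\]
If $S'\ge b$, it hops and sets $S=0$. Otherwise, it stays and sets $S=S'$. Without jamming, this chain returns to $0$ in bounded mean time from every state, since $P_0(\xi<0)>0$. It therefore has a stationary law.

The \emph{CUSUM policy} is as follows. Let $k=\lceil p^{-1/6}\rceil$. For each epoch, the key selects a fresh uniformly random sequence of $n(k+1)$ distinct channels and gives each pair a list of $k+1$ of them. This is possible because $n(k+1)=o(M)$ by \eqref{load}. Each pair enters the epoch by hopping to the first channel of its list, and draws $S$ independently from the stationary law. At each further hop, it takes the next channel of its list. It is \emph{active} until it has made $k$ such hops, after which it stays until the epoch ends.

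\begin{theorem}\label{thm1}
Under \eqref{load}, the CUSUM policy guarantees $v^+\le v^*+(2c\delta+o(1))p^{2/3}$.
\end{theorem}
\begin{proof}
We bound the expected loss in one epoch, given any past and any jamming strategy. Call a pair \emph{exposed} if its channel has been scanned since it arrived there, and \emph{hidden} otherwise. A detection is a scan of a hidden pair.

First, we bound the probability of detection. Let $M_0=M-mN-n(k+1)=(1-o(1))M$ and $p_0=m/M_0$. Condition on everything before slot $t$ except the lists and the channels they assign, but including the scan results and the jammer's choice of channels for slot $t$. The lists are then uniform among those consistent with the scan results. Take consistent lists that put a hidden pair in a given channel. Replace that channel by any of the at least $M_0$ channels that are neither listed nor yet scanned in this epoch. The new lists are consistent, and different choices of lists and replacement give different results. Hence the pair is in the given channel with probability at most $1/M_0$. If $e_t$ of the channels scanned in slot $t$ hold exposed pairs, each hidden pair is detected with conditional probability at most
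\begin{equation}\label{detect}
(m-e_t)/M_0\le p_0 .
\end{equation}

Next, we count hops. Give an active pair the weight $S^2/b^2$ if it is hidden and $1$ if it is exposed. If it is hidden and is not detected, then $E[S'^2]\le S^2+\sigma^2$. If it is exposed or is detected, its hop indicator and new weight sum to $1$. So in every slot, the hop indicator plus the change in weight has conditional mean at most $\sigma^2/b^2+p_0$. From any state, the expected number of further threshold crossings in the epoch is thus at most
\begin{equation}\label{hops}
h=1+N(\sigma^2/b^2+p_0)=O(1).
\end{equation}
By repeated use of Markov's inequality, a pair becomes inactive with probability at most $2^{-\lfloor k/\lceil2h\rceil\rfloor}=o(1/N)$. Inactive pairs therefore suffer $o(n)$ attacks in expectation.

We also need the stationary mean of $S$. For a function $f$, stationarity gives
\[
Ef(S')-Ef(S)=E\big[(f(S')-f(0))\mathbf 1\{S'\ge b\}\big].
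\]
Let $\nu$ be the stationary probability that $S'\ge b$. Taking $f(y)=(y+B)^2$ and using $S'+B\ge S+B+\xi\ge0$, we get $\sigma^2\le\nu(b+2B)^2$. Taking $f(y)=\max\{0,y\}^3$ and using Taylor's theorem, we get $\nu b^3\le3\sigma^2(ES+B)$. Hence $ES\ge b/3-O(1)$.

Now let $D$ be the expected number of attacks on active pairs in the epoch. Suppose that a pair is detected with statistic $S$. Its scores from that slot until its next hop, or the end of the epoch, sum to at most $b+B-S$. By \eqref{score} and optional stopping, the expected number of attacks in this period is at most $b+B-S$.

Couple the statistic of each pair $i$ with a stationary unjammed copy $S^0_{i,t}$, so that the two agree while the pair is active and has never been detected in the epoch. The copies are independent. Thus
\[
G_t=b+B-\frac1n\sum_iS^0_{i,t}
\]
is nonnegative, has mean $G\le2b/3+O(1)$, and has standard deviation at most $b/\sqrt n$. The expected number of detections in the epoch is at most $np_0N=o(n)$. Using the copies in place of the statistics therefore costs at most $nb(p_0N)^2=o(n)$, and \eqref{detect} gives
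\begin{equation}\label{damage}
D\le\frac n{M_0}\sum_{t=1}^NE[(m-e_t)G_t]+o(n).
\end{equation}
If $n\le p^{-1/3}$, then $\rho b=o(1)$, and we use $D\le nNp_0G+o(n)$. If $n>p^{-1/3}$, replacing $G_t$ by $G$ in \eqref{damage} costs at most $nNp_0b/\sqrt n=o(n)$. Every attack hits an exposed or a newly detected pair, so $\sum_tEe_t\ge D-o(n)$. Since $nG/M_0=O(1)$, we obtain $D(1+nG/M_0)\le nNp_0G+o(n)$. In both cases,
\[
D\le nN\frac{2pb}{3+2\rho b}+o(n).
\]
Adding the cost of the hops in \eqref{hops} and of the one hop between epochs, the expected loss of all pairs in the epoch is at most $nNv^*+2cn+o(n)$.
\end{proof}

\section{Jamming strategy and equilibrium in multi-user environment}\label{sec5}
We first describe a relaxed jammer that meets the budget only on average. We then show that an admissible jammer can imitate it.

The jammer keeps a private set $\cL$ of \emph{located} pairs, which it has found since their last hop. Let $I_i=\mathbf 1\{i\in\cL\}$. It also keeps a number $\pi_i\in[0,1]$ for each pair, computed from the public feedback alone. Each epoch starts with $\cL=\emptyset$ and all $\pi_i=0$. Define
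\[
r=\frac{pb^2}{\sigma^2(1+z)},\qquad s(u)=\min\{1,\sqrt{u/r}\},\qquad
\phi(\pi)=\frac b{1+z}\int_0^\pi(1-s(u))\,du .
\]
Here $r=\Theta(p^{1/3})$. The function $\phi$ is concave and nondecreasing, and its maximum is $\phi(r)=c$ by \eqref{cubic}.

At the start of a slot, let $s_i=s(\pi_i)$ if $s(\pi_i)\ge\delta$ and $s_i=0$ otherwise. Let $\bar s$ be the average of the $s_i$, and set
\begin{equation}\label{xtheta}
(x,\theta)=\begin{cases}(1+z-3z\bar s,\ 1)&\text{if }3z\bar s\le1+z,\\ \big(0,\ (1+z)/(3z\bar s)\big)&\text{otherwise,}\end{cases}
\end{equation}
\begin{equation}\label{rates}
q=\frac{(1-\delta)px}{1+z},\qquad d_i=\frac{2(1-\delta)\theta pb\,s_i}{1+z},\qquad a_i=\frac{d_i}{\pi_i},
\end{equation}
with $a_i=0$ if $s_i=0$. Then $q\le p$ and $d_i\le2pb$. Since $\pi_i\ge rs_i^2$, we have $a_i\le a_0:=2\sigma^2/(\delta b)=O(p^{1/3})$. Since $x+3z\theta\bar s=1+z$, we also have
\begin{equation}\label{budget}
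Mq+\sum_id_i=(1-\delta)m .
\end{equation}

The \emph{relaxed jammer} attacks each $i\in\cL$ with probability $a_i$ and finds each $i\notin\cL$ with probability $q$, all independently. A newly found pair joins $\cL$ and is not attacked in that slot. The number $\pi_i$ is then replaced by $\pi_i''$, where
\begin{equation}\label{bayes}
\pi_i'=\pi_i\,\frac{\sigma^2+a_i\xi(Y_i)}{\sigma^2+d_i\xi(Y_i)},\qquad \pi_i''=\pi_i'+(1-\pi_i')q .
\end{equation}
If pair $i$ hops, it leaves $\cL$ and $\pi_i$ is reset to $0$.

Fix a hopping policy, its key, and the history before the epoch. Let $\QQ$ be the joint law of the located sets and outcomes in the epoch under the relaxed jammer. The rates \eqref{rates} and the hops depend only on the outcomes, and \eqref{bayes} is Bayes' rule. By induction,
\begin{equation}\label{product}
\text{under $\QQ$, given the past outcomes, the $I_i$ are independent Bernoulli$(\pi_i)$.}
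\end{equation}

For $u\in[0,1]$, define
\[
g_i(u)=ua_i+E[\phi(\pi_i'')-\phi(\pi_i)],\qquad\text{where }Y_i\sim(1-ua_i)P_0+ua_iP_1 .
\]
Thus $g_i(I_i)$ is the probability that pair $i$ is attacked in the slot plus the expected growth of $\phi(\pi_i)$ before the action phase. The function $g_i$ is affine, it is determined by the past outcomes, and its slope is at most $(1+c)a_i$ in absolute value. The next proposition holds however the pairs have synchronized their actions.

\begin{proposition}\label{pro2}
Under \eqref{load}, for every $(\pi_1,\dots,\pi_n)\in[0,1]^n$,
\[
\frac1n\sum_ig_i(\pi_i)\ge(1-\delta)v^*-(\delta+o(1))pb .
\]
Moreover, $g_i(I_i)\le O(p^{2/3})+(1+c)a_0I_i$.
\end{proposition}
\begin{proof}
For $u=\pi_i$, the outcome has law $P_0(y)(1+d_i\xi(y)/\sigma^2)$, and
\[
\pi_i'-\pi_i=\frac{(1-\pi_i)d_i\xi}{\sigma^2+d_i\xi}.
\]
By \eqref{score}, this increment has mean $0$ and variance at most $d_i^2/(\sigma^2(1-d_i))$. The increment and $q$ are both $o(r)$, so $s(\cdot)$ changes by $o(1)$ during the update.

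If $s_i=0$, then $\pi_i'=\pi_i$. Otherwise $s_i\ge\delta$, and we apply Taylor's theorem with $\phi''(u)\ge-b/(2(1+z)rs(u))$, valid for almost all $u>0$. This gives $E\phi(\pi_i')-\phi(\pi_i)\ge-(1+o(1))d_i^2/(4pbs_i)$. In both cases,
\[
E\phi(\pi_i')-\phi(\pi_i)\ge-\frac{(1-\delta)\theta^2pb\,s_i}{(1+z)^2}-o(pb).
\]
By concavity, and since $\phi'$ vanishes beyond $r=o(1)$,
\[
\phi(\pi_i'')-\phi(\pi_i')\ge(1-\pi_i')q\,\phi'(\pi_i'')\ge\frac{qb}{1+z}\big(1-s_i-\delta-o(1)\big).
\]
Adding $d_i$ and averaging over $i$ yields
\[
\frac1n\sum_ig_i(\pi_i)\ge\frac{(1-\delta)pb}{(1+z)^2}\Big[2(1+z)\theta\bar s+x(1-\bar s)-\theta^2\bar s\Big]-(\delta+o(1))pb .
\]
In the first case of \eqref{xtheta}, the bracket equals
\[
1+\frac{2z}3+3z\Big(\bar s-\frac13\Big)^2 .
\]
In the second case, $\theta\le1$, so the bracket is at least $(1+2z)\theta\bar s=1+2z/3+1/(3z)$. The first claim now follows from \eqref{forms}.

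By Jensen's inequality, $g_i(\pi_i)\le d_i+qb$. The slope bound gives $g_i(0)\le g_i(\pi_i)+(1+c)d_i\le O(p^{2/3})$ and then the second claim.
\end{proof}

We now define the admissible strategy, called \emph{posterior jamming}. Let
\[
\alpha_i=1-(1-a_i)^{1/m},\qquad\beta=1-(1-q)^{1/m}.
\]
For small $p$, we have $m\alpha_i\le a_i/(1-a_0)$ and $m\beta\le q/(1-a_0)$. The jammer runs $m$ independent scanners. In each slot, a scanner does exactly one of the following:
\begin{itemize}
\item with probability $\alpha_i$, for each $i\in\cL$, it attacks pair $i$;
\item with probability $M\beta$, it scans a uniformly random channel without attacking;
\item with the remaining probability, it is idle.
\end{itemize}
The set $\cL$ and the numbers $\pi_i$ are updated as before. An \emph{overflow} occurs if $\sum_{i\in\cL}\alpha_i+M\beta>1$, in which case the jammer is idle for the rest of the epoch.

Without overflow, each pair is attacked or found with the same probability as under the relaxed jammer, but these events are dependent. For the analysis, let $\PP$ be the law of the located sets and outcomes when the scanners are used in slots without overflow and the relaxed jammer is used in the other slots. It agrees with posterior jamming until the first overflow.

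\begin{proposition}\label{pro3}
Under \eqref{load}, $\KL(\PP\|\QQ)=O(np^{2/3})$.
\end{proposition}
\begin{proof}
Slots with overflow contribute nothing to the chain rule. Fix the history and $\cL$ at the start of any other slot. Say that a scanner \emph{targets} a pair if it attacks it or newly finds it. The relaxed jammer is equivalent to $m$ scanners, each of which targets the pairs independently, with probability $\alpha_i$ for $i\in\cL$ and $\beta$ for $i\notin\cL$. An actual scanner has the same marginals but targets at most one pair.

Fix $\epsilon\in(0,1)$ with $\epsilon P_1\le P_0$, and write $P_0=\epsilon P_1+(1-\epsilon)P_2$. Let $\epsilon'=1-(1-\epsilon)^{1/m}\ge\epsilon/m$. Set $W_{ij}=1$ if scanner $j$ targets pair $i$, or if $i\in\cL$ and an independent Bernoulli$(\epsilon')$ noise bit equals $1$. Otherwise set $W_{ij}=0$. For $i\in\cL$, the outcome can be drawn from $P_1$ if $\max_jW_{ij}=1$ and from $P_2$ otherwise. For $i\notin\cL$, the outcome has law $P_0$, and the pair is found exactly when $\max_jW_{ij}=1$. By data processing, the divergence of the slot is at most $m$ times that of one column $(W_i)_{i\le n}$.

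Let $n'=n-|\cL|$, $\bar\beta=n'\beta$, and $\Gamma=\sum_{i\in\cL}\alpha_i^2/\epsilon'$. For small $p$, we have $\bar\beta\le2\rho$ and $\alpha_i\le2a_0/m$. Together with $\sum_{i\in\cL}\alpha_i\le1$, this gives
\begin{equation}\label{small}
\bar\beta+\Gamma=O(p^{1/3}),\qquad m(\bar\beta+\Gamma)=O(np+|\cL|p^{2/3}).
\end{equation}
Since $(1-\beta)^{n'}\ge1-\bar\beta$, the coordinates outside $\cL$ have divergence
\[
(1-\bar\beta)\log\frac{1-\bar\beta}{(1-\beta)^{n'}}+\bar\beta\log\frac1{(1-\beta)^{n'-1}}\le2\bar\beta^2 .
\]
Condition on these coordinates, and put $\zeta_i=\alpha_i(W_i/\epsilon'-1)$ for $i\in\cL$. Relative to the law of the noise bits alone, the coordinates in $\cL$ have density $1+\eta\sum_i\zeta_i$ for an actual scanner. Here $\eta=0$ if the scanner found a new pair, and $\eta=1/(1-\bar\beta)$ otherwise. For a relaxed scanner, the density is
\[
\prod_i(1+\zeta_i)\ge\prod_i(1-\alpha_i)\ge e^{-2}.
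\]
Under the noise law, the $\zeta_i$ are independent and centered, and their variances sum to at most $\Gamma\le1$. Expanding the product into orthogonal terms bounds the conditional $\chi^2$ divergence by
\[
e^2\big[(\eta-1)^2\Gamma+e^\Gamma-1-\Gamma\big]\le e^2\big[(\eta-1)^2\Gamma+\Gamma^2\big].
\]
As $E(\eta-1)^2=\bar\beta/(1-\bar\beta)\le2\bar\beta$, one column has divergence at most $e^2(\bar\beta+\Gamma)^2$. Finally, $E_{\PP}|\cL|\le npN=O(np^{1/3})$. By \eqref{small}, each slot contributes $O(np^{4/3})$ in expectation, and there are $N$ slots.
\end{proof}

The divergence need not tend to zero. It is, however, small compared with $npN$, the scale of the number of pairs found in an epoch, and this suffices.

\begin{theorem}\label{thm2}
Under \eqref{load}, posterior jamming guarantees $v^-\ge(1-\delta)v^*-\delta pb-(c\delta+o(1))p^{2/3}$.
\end{theorem}
\begin{proof}
We first show that $I_i$ may be replaced by $\pi_i$ under $\PP$. Fix a slot, let $w_i\in[-1,1]$ be functions of the past outcomes, and let $0<\lambda\le1$. A Bernoulli$(\pi)$ variable $I$ satisfies
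\begin{equation}\label{mgf}
Ee^{y(I-\pi)}\le e^{\pi y^2}\qquad\text{for }|y|\le1.
\end{equation}
Apply \eqref{DV} to $f=\lambda\sum_iw_i(I_i-\pi_i)-\lambda^2\sum_i\pi_i$. By \eqref{product} and \eqref{mgf}, $E_{\QQ}e^f\le1$, so
\[
E_{\PP}\sum_iw_i(I_i-\pi_i)\le\frac{\KL(\PP\|\QQ)}\lambda+\lambda E_{\PP}\sum_i\pi_i .
\]
The choice $w_i=-1$ and $\lambda=1/2$ gives $E_{\PP}\sum_i\pi_i=O(np^{1/3})$. The choice $\lambda=p^{1/6}$ then bounds the right side by $O(np^{1/2})$. Take $w_i$ to be minus the slope of $g_i$ divided by $(1+c)a_0$. We obtain
\begin{equation}\label{calib}
E_{\PP}\sum_ig_i(I_i)\ge E_{\PP}\sum_ig_i(\pi_i)-O(np^{5/6}).
\end{equation}

Next, let $\mathcal E$ be the event that an overflow occurs in the epoch. By \eqref{budget}, for small $p$ an overflow implies
\begin{equation}\label{over}
\sum_ia_i(I_i-\pi_i)\ge\delta m/2 .
\end{equation}
Since $\sum_i\pi_ia_i^2\le a_0m$, the Chernoff bound from \eqref{product} and \eqref{mgf}, with parameter $\delta/(4a_0)$, gives $\QQ(\mathcal E)\le N\exp(-\delta^2m/(16a_0))$. By \eqref{DV} and Proposition~\ref{pro3},
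\[
\PP(\mathcal E)=O\big((np^{2/3}+1)p^{1/3}/m\big)=O(p^{1/3}).
\]

In each slot, the indicators that pairs are newly found have nonpositive conditional correlations, and their means sum to at most $np$. The number of finds in the epoch is thus a predictable sum bounded by $npN$ plus a martingale of variance at most $npN$. Hence $(E_{\PP}|\cL|^2)^{1/2}\le npN+\sqrt{npN}$ in every slot. If an overflow is possible at all, \eqref{over} requires $na_0\ge\delta/2$. Then $npN$ is bounded away from zero, and the last bound is $O(np^{1/3})$. The second claim of Proposition~\ref{pro2} and the Cauchy--Schwarz inequality now give, in every slot,
\begin{equation}\label{bad}
E_{\PP}\Big[\mathbf 1_{\mathcal E}\max\Big\{0,\sum_ig_i(I_i)\Big\}\Big]=o(np^{2/3}).
\end{equation}

Finally, let $\tau$ be the first slot with overflow, with $\tau=N+1$ if there is none. Whether $t<\tau$ is known at the start of slot $t$. The sum $\sum_i\phi(\pi_i)$ starts at $0$ and never exceeds $nc$, and a hop lowers it by at most the hopping cost $c$. Telescoping, the expected loss of all pairs in the epoch is at least
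\[
\sum_{t=1}^NE_{\PP}\Big[\mathbf 1\{t<\tau\}\sum_ig_{i,t}(I_{i,t})\Big]-nc .
\]
By \eqref{bad}, \eqref{calib}, and Proposition~\ref{pro2}, each of the $N$ terms is at least $n\big((1-\delta)v^*-\delta pb-o(p^{2/3})\big)$. This holds for every policy, key, and earlier history.
\end{proof}

Theorems~\ref{thm1} and~\ref{thm2} lead to the main theorem, in which the restriction \eqref{load} is removed.

\begin{theorem}\label{thm3}
Consider the game of Section~\ref{sec2} with public feedback and fixed $P_0$, $P_1$, and $c$. For every $\varepsilon>0$, there is $p_\varepsilon>0$ such that
\[
(1-\varepsilon)v^*\le v^-\le v^+\le(1+\varepsilon)v^*
\]
for all integers $m\ge1$ and $1\le n\le M$ with $m/M\le p_\varepsilon$.
\end{theorem}
\begin{proof}
Assume $\varepsilon<1$. By \eqref{cubic} and \eqref{forms}, we can choose $A$ so that $v^*\ge(1-\varepsilon/2)m/n$ whenever $\rho\ge Ap^{1/3}/2$. Under \eqref{load}, Theorems~\ref{thm1} and~\ref{thm2} give the claim with $\varepsilon/2$ in place of $\varepsilon$, once $\delta$ and then $p$ are small enough.

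Suppose that $\rho>Ap^{1/3}$. Never hopping gives $v^+\le m/n\le(1+\varepsilon)v^*$. For the lower bound, let $M'=\lceil(n^3/(A^3m))^{1/2}\rceil\ge M$, $p'=m/M'\le p$, and $\rho'=n/M'$. Then $A/2\le\rho'/p'^{1/3}\le A$. The jammer plays posterior jamming as if there were $M'$ channels, except that a scanner searches with probability $M\beta\le M'\beta$. Each scanner still finds each pair with probability $\beta$, so the proof of Theorem~\ref{thm2} applies with $M'$. Hence $v^-\ge(1-\varepsilon/2)^2m/n\ge(1-\varepsilon)v^*$.
\end{proof}

The strategies in this proof thus form an approximate equilibrium, in which neither side can gain more than $2\varepsilon v^*$ by deviating. By Proposition~\ref{pro1},
\[
v^*\sim\begin{cases}(3c\sigma^2)^{1/3}(m/M)^{2/3}&\text{if }n\ll m^{1/3}M^{2/3},\\ m/n&\text{if }n\gg m^{1/3}M^{2/3},\end{cases}
\]
and $v^*=\Theta(\min\{p^{2/3},m/n\})$ in general. Hopping therefore loses its first-order benefit while the network still occupies a vanishing fraction of the band. As $n$ grows, $v^*$ decreases and the threshold $b$ increases. Intuitively, a pair that tolerates more attacks keeps the jammer from searching for the others.

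\begin{remark}
If the test is error-free and $n=1$, the pair can hop to a uniformly random channel after each attack. It is then found within $j$ slots with probability at most $jp$, so its loss is at most $2(1+c)p$. Any fixed noise of the kind assumed here thus raises the loss from $O(p)$ to $\Theta(p^{2/3})$. A $K$-staying policy that treats every alarm of a binary test as an attack loses at least $cP_F$ even without a jammer.
\end{remark}

\begin{remark}
Our guarantees hold in every epoch given the past, losses are nonnegative, and epochs have length $O(1/v^*)$. Hence the same asymptotic value holds under the discounted criterion used in \cite{Im}, normalized by $1-\gamma$, if the discount factor satisfies $1-\gamma=o(v^*)$.
\end{remark}

\section{Jamming strategies without feedback in multi-user environment}\label{sec6}
The pairs may try to weaken the jammer by hiding their feedback. The upper bound of Theorem~\ref{thm3} remains valid in that case. The following theorem shows that they gain at most a constant factor.

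\begin{theorem}\label{thm4}
Suppose that the jammer observes only the results of its own scans. Let $\kappa=\min\{1/4,c/4,\sigma/16\}$. For all $m<M$ and $n\le M$,
\[
v^-\ge\frac\kappa{64}\min\{p^{2/3},m/n\}.
\]
\end{theorem}
\begin{proof}
First assume $\rho\le p^{1/3}$. Let $N=\lceil p^{-2/3}\rceil$, $u=\min\{N,\lceil1/\rho\rceil\}$, $\ell=\lfloor N/u\rfloor$, and $a=\kappa p^{1/3}$. Then $N/2\le\ell u\le N$, $\rho u\le2$, and $\ell a\le1/2$.

An epoch consists of $\ell$ search segments of $u$ slots, followed by $N$ attack slots. In each segment, each of the $m$ scanners scans independent uniformly random channels and records the first pair it finds, together with its channel. Each record is nonempty with probability $f=1-(1-\rho)^u\in[\rho u/4,\rho u]$ and then names a uniformly random pair, independently across records. In each attack slot, each scanner picks one of its $\ell$ records with probability $a$ each, and otherwise picks none. It attacks the recorded pair if that pair is in the recorded channel.

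Fix a record, and compare the play with the one in which this record is never acted upon. Condition on the search phase and on all picks of the other records. In each slot, the fixed record is then picked with probability at most $2a$, so the conditional laws of the outcomes have divergence at most $4a^2/\sigma^2$. By the chain rule and Pinsker's inequality, the two laws of the outcomes and hops are within total variation $\sqrt{2N}a/\sigma\le1/8$.

Let $F$ be the expected fraction of pairs that hop in the epoch in the actual play. In the modified play, this fraction is at most $F+1/8$. There, the hops are independent of whether the record is nonempty and of which pair it names. Hence, in the actual play, the record is nonempty and its pair never hops with probability at least $f(3/4-F)$.

Put $y=m\ell af/n$, so that $\kappa p^{2/3}/8\le y\le2\kappa p^{2/3}\le1/2$ and $Ny\le c$. In an attack slot, the expected number of coincidences, in which two scanners pick records naming the same pair, is at most $ny^2/2$. The expected loss per pair in the epoch is therefore at least
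\[
Ny\Big(\frac34-F-\frac y2\Big)+cF\ge\frac{Ny}2 .
\]
An epoch has at most $2N$ slots, so $v^-\ge\kappa p^{2/3}/32$.

If $\rho>p^{1/3}$, let $M'=\lceil n^{3/2}m^{-1/2}\rceil\ge M$. The jammer plays as if there were $M'$ channels, performing each search scan with probability $M/M'$. The first case applies, and $(m/M')^{2/3}\ge m/(2n)$.
\end{proof}

\section{Conclusion}\label{sec7}
For cooperating users on distinct channels, with a fixed noisy test and public feedback, the value of the anti-jamming game was determined to first order as $m/M\to0$, at every load. Up to $n$ of order $m^{1/3}M^{2/3}$, the CUSUM policy and posterior jamming form an asymptotic equilibrium. Well beyond that point, never hopping is asymptotically optimal. Hiding the feedback changes the value by at most a constant factor.

The result is asymptotic, and we make no claim about the accuracy of \eqref{value} for a small number of channels. The exact constant for a jammer without feedback remains open. It would also be interesting to study selfish users, who have no incentive to absorb attacks for the benefit of the others.

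\end{document}
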